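# Manneville-Pomeau Densities Are Differentially Transcendental Unless $s=1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the values of $s>0$ for which the invariant density of the Manneville-Pomeau map $x\mapsto x+x^{1+s}\pmod 1$ satisfies an algebraic differential equation. The density is known to be rational for $s=1$. For every other $s$ we prove that it satisfies no such equation, even with arbitrary convergent power series in $x$ and $x^s$ as coefficients. In particular, it has no closed formula in terms of elementary, hypergeometric or elliptic functions and their integrals. For $0<s<1$ we deduce that the Manneville-Pomeau copula of every positive lag has a section that satisfies no algebraic differential equation with rational coefficients. We prove the same for the invariant densities of all Liverani-Saussol-Vaienti maps and of the Bolyai-Rényi map $x\mapsto x^2+2x\pmod 1$.

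## 1. Introduction

Lopes and Pumi (2011) expressed the copulas of Manneville-Pomeau processes through the invariant measure of the map $T_s(x)=x+x^{1+s}\pmod 1$. No formula for this measure being available, much of their work is spent on approximating it. The situation is common. Korepanov et al. (2026), who develop rigorous numerics for the maps of Liverani et al. (1999), point out that no closed form is known for those invariant measures either. The measure that Rényi (1957) attached to Bolyai's algorithm has also had to be studied numerically (see Jenkinson and Pollicott (2000)). Yet very similar intermittent maps have the density $x^{-s}+(1+x)^{-s}$ (see Thaler (2000)), and $T_1$ itself has the density $1/x+1/(1+x)$. Are the missing formulas only waiting to be found?

We show that they do not exist, in the sense in which Hölder (1887) showed it for the Gamma function. For every $s\ne1$, the invariant density of $T_s$ satisfies no algebraic differential equation whose coefficients are convergent series in $x$ and $x^s$ (Theorem 5.1). For equations with rational coefficients, we obtain the same conclusion for a section of each Manneville-Pomeau copula (Theorem 6.1) and for the Liverani-Saussol-Vaienti and Bolyai-Rényi densities (Theorems 6.2 and 6.3). We know of no earlier proof that any of these densities is even non-elementary.

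The closest earlier results concern functional equations built on a single map. Ritt (1926), Becker and Bergweiler (1995) and Aschenbrenner and Bergweiler (2015) treat the conjugacies and iterative logarithms of complex dynamics. Adamczewski et al. (2021) treat linear difference equations, and Di Vizio et al. (2023) treat equations $y\circ R=ay+b$ with rational $R$, $a$ and $b$. The equation of an invariant density involves at least two non-commuting inverse branches. When it is read as an equation for one branch, its inhomogeneous term is as unknown as the solution, so these results do not apply.

Our main proof compares the solutions of this one-branch equation on adjacent sectors at the neutral fixed point. A differential equation would force them to coincide. We prove that they differ by following them to an explicit complex singularity.

Section 2 collects the definitions and classical results we use. Section 3 extends the density to the complex domain. Section 4 proves a transcendence criterion, which is verified for Manneville-Pomeau maps in Section 5. Section 6 treats the copulas and the other maps, and Section 7 concludes.

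## 2. Some Background

**Definition 2.1.** For $s>0$, the *Manneville-Pomeau* (MP) map of $[0,1]$ is $T_s(x)=x+x^{1+s}\pmod1$. The *Liverani-Saussol-Vaienti* (LSV) map equals $x(1+(2x)^s)$ on $[0,1/2]$ and $2x-1$ on $(1/2,1]$. The *Bolyai-Rényi* map is $x\mapsto x^2+2x\pmod 1$.

Each of these maps has an absolutely continuous $\sigma$-finite invariant measure, unique up to a factor. For MP and LSV maps it is finite exactly when $s<1$ (see Rényi (1957) and Thaler (1980, 1983)). We write $h_s$ for the density in the MP case.

**Definition 2.2.** Let $K$ be a differential field. An element $y$ of a differential extension of $K$ is *differentially algebraic* (DA) over $K$ if $Q(y):=Q(y,y',\dots,y^{(r)})=0$ for some nonzero polynomial $Q$ with coefficients in $K$. Otherwise it is *differentially transcendental* (DT) over $K$.

The DA elements form a differential field, and an element that is DA over this field is DA over $K$ (see Kolchin (1973)). Analytic functions that are DA over $\mathbb C(x)$ are also closed under composition and inversion (see Rubel (1989)). They include the elementary, hypergeometric, elliptic and Painlevé functions.

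Let $\mathcal R_s$ be the ring of germs at $0^+$ of the form $A(x,x^s)$, where $A$ is a convergent power series in two variables. Its field of fractions $\mathcal K_s$ contains every function meromorphic at $0$.

We regard $z$ and $u=z^s$ as coordinates on the Riemann surface of the logarithm. In these coordinates the left branch of $T_s$ is
$$P(z)=z(1+z^s),\qquad f(u)=u(1+u)^s=u+su^2+\cdots.$$
We denote the inverses by $\psi$ and $\varphi$, and we write $\chi^*y=\chi'\cdot y\circ\chi$. For $m\in\mathbb Z$ and $0<\delta<\pi$, let
$$V_m(\delta)=\{|\arg u-m\pi|\le\pi-\delta\},\qquad W_m=\{|\arg u-(m+\tfrac12)\pi|<\pi/8\},$$
always restricted to sufficiently small $|u|$. On such a sector, a function has *polynomial growth* if it is $O(|u|^{-C})$ for some $C$. It is *exponentially small* if it is $O(e^{-\kappa/|u|})$ for some $\kappa>0$.

The next theorem summarizes the local theory of a parabolic fixed point. See Milnor (2006, §10) and Dudko and Sauzin (2014).

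**Theorem 2.1 (Leau-Fatou).** *For $u\in V_m(\delta)$, let $u_k=\varphi^k(u)$ if $m$ is even and $u_k=f^k(u)$ if $m$ is odd. Then $\arg u_k\to m\pi$ and, uniformly,*
$$|u_k|\asymp\frac{|u|}{1+k|u|},\qquad\Big|\frac{du_k}{du}\Big|\asymp\Big|\frac{u_k}{u}\Big|^2 .$$
*Every backward or forward orbit of nonzero points that tends to $0$ enters a sector of the corresponding parity. On $V_m(\delta)$ there is a univalent $\Phi_m\sim-1/(su)$ with $\Phi_m\circ f=\Phi_m+1$. The function $d\Phi_m/du$ has an asymptotic expansion $\lambda=1/(su^2)+\cdots\in\mathbb C((u))$, and $f^*\lambda=\lambda$.*

We also need a form of Watson's lemma.

**Lemma 2.1.** *A holomorphic function $N$ of polynomial growth on $V_m(\pi/4)$ that is exponentially small on an open subsector vanishes identically.*

*Proof.* Multiply $N$ by a power of $u$ and use the variable $\tau=(ue^{-im\pi})^{-2/3}-C$, with $C$ large. Then $N$ is bounded on $\operatorname{Re}\tau\ge0$ and decays faster than any exponential along an interior ray. For $M>0$, the Phragmén-Lindelöf principle on each side of this ray shows that $e^{M\tau}N$ is bounded. It is therefore bounded by its supremum on the imaginary axis, which does not depend on $M$. Let $M\to\infty$. ∎

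## 3. The Invariant Density in the Complex Domain

Let $\mathbb H$ be the upper half-plane. Let $c=-1/(1+s)$, which is the only critical point of $f$ in $(-1,0)$ and is simple. The map $f$ sends $(-1,0)$ into $[f(c),0)\subset(c,0)$, and $f^k\to0$ on $(-1,0)$.

**Lemma 3.1.** *The function $\varphi$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, where $\varphi^k\to0$. For $u\in\mathbb H$ we have $0<\arg\varphi(u)<\arg u$. From $\mathbb H$, the function $\varphi$ continues across $(-\infty,f(c))$ with nonzero derivative, and it maps this half-line into $\mathbb H$.*

*Proof.* The derivative of $\log f$ is $(1+(1+s)u)/(u(1+u))$. Thus $\log f$ is the Schwarz-Christoffel map of $\mathbb H$ onto the strip $0<\operatorname{Im}w<(1+s)\pi$, slit along $\{\operatorname{Im}w=\pi,\ \operatorname{Re}w\le\log|f(c)|\}$. Put $\varphi(u)=(\log f)^{-1}(\log u)$ and reflect across $(0,\infty)$. The inequality follows from $\arg u=\arg\varphi(u)+s\arg(1+\varphi(u))$. The iterates form a normal family and tend to $0$ on $(0,\infty)$, hence everywhere. ∎

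Consequently $\psi(z)=\varphi(z^s)^{1/s}$ is holomorphic for $|\arg z|<\pi/s$. Off the positive axis, it preserves the sign of $\arg z$ and decreases $|\arg z|$.

Given a function $g$ holomorphic at $z=0$, define on $V_m(\delta)$
$$H_m=\sum_{k\ge0}(\psi^k)^*g\quad(m\text{ even}),\qquad H_m=-\sum_{k\ge1}(P^k)^*g\quad(m\text{ odd}).\tag{3.1}$$

**Lemma 3.2.** *The series (3.1) converge locally uniformly. They satisfy $H_m-\psi^*H_m=g$, and $uH_m\to g(0)$ as $u\to0$.*

*Proof.* By Theorem 2.1, the $k$-th iterate has $z$-derivative $O((1+k|u|)^{-1-1/s})$. The sum of these bounds is $O(1/|u|)$. This gives convergence, and the equation follows by shifting the index. The function $g_0=z^{-s}-\psi^*z^{-s}$ equals $1+O(u)$, and its series (3.1) telescopes to $z^{-s}$. Since $g-g(0)g_0=o(1)$, the series of this difference is $o(1/|u|)$. ∎

The series in the next proposition is the one used on the real line by Thaler (1980). We extend it by means of an invariant set of Pick functions, an idea familiar from Epstein (1986). Let $D=\{|\arg z|<\pi\min(1,1/s)\}$.

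**Proposition 3.1.** *There is a function $g$, holomorphic on $D-1$ and with $g(0)>0$, such that $h_s=\sum_{k\ge0}(\psi^k)^*g$ on $D$. Moreover,*
$$g(x)\sim g(0)(1+x)^{-s}\quad\text{as }x\downarrow-1.\tag{3.2}$$

*Proof.* Let $\mathcal C$ be the set of holomorphic functions $E$ on $D-1$ that are real on $(-1,\infty)$, have $\operatorname{Im}E\ge0$ on the upper half of $D-1$, and satisfy $E(0)=0$ and $E(1)=1$. In the variable $(z+1)^{\max(1,s)}$ these are normalized Pick functions on the slit plane. By Nevanlinna's representation, $\mathcal C$ is convex and compact, and its elements have $E'>0$ on $(-1,\infty)$.

The maps $\chi_k(z)=\psi^{k+1}(z+1)$ send $D-1$ into $D\subset D-1$ and preserve the upper half. The intervals $\chi_k([0,1])$, $k\ge0$, tile $(0,1]$. Set
$$\mathcal JE=\sum_{k\ge0}\big(E\circ\chi_k-E(\chi_k(0))\big).$$
Any finite sum of terms with $k\ge K$ is an element of $\mathcal C$ multiplied by a number in $[0,E(\psi^K(1))]$. Hence the series converges uniformly in $E$, and $\mathcal J$ is a continuous self-map of $\mathcal C$. By the Schauder-Tychonoff theorem it has a fixed point $E$.

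Put $g=E'$ and $h=\sum_{k\ge0}(\psi^k)^*g$. This series converges on $D$ by Lemmas 3.1 and 3.2. We have $h=\psi^*h+g$, and $\mathcal JE=E$ gives $g(x)=(\psi^*h)(x+1)$. So $h$ is a positive solution of the Perron-Frobenius equation of $T_s$, and after rescaling $h=h_s$. Finally, $g(x)=h(x+1)-g(x+1)$, so (3.2) follows from Lemma 3.2. ∎

**Remark 3.1.** In the variable $z=2x$, the inverse branches of the LSV map are $\psi(z)$ and $1+z/2$. The same proof applies with the domain $D-2$, the maps $\chi_k(z)=\psi^k(1+z/2)$ and the normalization $E(2)=1$. Thus the LSV density equals $\sum_{k\ge0}(\psi^k)^*g$ on $D$, for some $g$ holomorphic on $D-2$ with $g(0)>0$.

## 4. A Transcendence Criterion

In this section $s>0$ is arbitrary. Let $\mathcal M$ be the field of germs meromorphic at $u=0$, and let $\mathsf S$ denote the Schwarzian derivative.

**Lemma 4.1.** *No $B\in\mathcal M$ satisfies $B=(f')^2\,B\circ f+\mathsf Sf$. Consequently, no $b\in\mathcal M$ satisfies $b=f^*b+f''/f'$, and no nonzero $a\in\mathcal M$ satisfies $a=f^*a$.*

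*Proof.* The equation for $B$ persists when $f$ is replaced by $f^n$ or $\varphi^n$. Using $f^n$, we continue $B$ holomorphically along $(c,0)$. This continuation has a double pole at $c$, because $\mathsf Sf$ has one and $B$ is regular at $f(c)$. Using $\varphi^n$ and Lemma 3.1, we continue $B$ holomorphically to $\mathbb H$, and this continuation is bounded near $c$. The two continuations agree near $0$, hence along the upper side of $(c,0)$. This is a contradiction.

For the other two claims, take $B=b'-b^2/2$ and $b=a'/a$. ∎

For integer $s$, the next proposition follows from Theorem 2 of Aschenbrenner and Bergweiler (2015). We give a direct proof for all $s$. It combines Hölder's minimal equation argument with the reduction to Schwarzian equations, which goes back to Lie and was developed for parabolic germs by Écalle (1975) and Casale (2004).

**Proposition 4.1.** *The series $\lambda$ of Theorem 2.1 is DT over $\mathcal M$.*

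*Proof.* Suppose not. Then $\sigma=(\lambda'/\lambda)'-\frac12(\lambda'/\lambda)^2$ is DA over $\mathcal M$, and
$$\sigma=(f')^2\,\sigma\circ f+\mathsf Sf.\tag{4.1}$$
Formal diffeomorphisms $\gamma$ fixing $0$ act on series $X(t)=\sum X_jt^j/j!$ by $X^\gamma=(\gamma')^2X\circ\gamma+\mathsf S\gamma$. By (4.1), the jet of $\sigma$ at $u$ is obtained from its jet at $f(u)$ by the action of
$$\gamma_u(t)=f(u+t)-f(u)=f'(u)\,\nu(t),\qquad\nu(t)=t+a_1t^2+a_2t^3+\cdots.$$
Here $a_1=f''/(2f')$ and $a_2-a_1^2=\mathsf Sf/6$.

Give $X_j$ the weight $j+2$. Among the nonzero polynomials $Q(u;X)$ over $\mathcal M$ that vanish at $X_j=\sigma^{(j)}$, choose one of least weight $W$ and, subject to this, with the fewest monomials of weight $W$. Clearly $W>0$. Normalize one of these monomials to have coefficient $1$.

The polynomial $f'(u)^{-W}Q(u;X^{\gamma_u})-Q(f(u);X)$ vanishes at $X_j=\sigma^{(j)}\circ f$. It has weight at most $W$ and fewer monomials of weight $W$ than $Q$. Composing its coefficients with $\varphi$, we see by minimality that it is zero. Let $Q_d$ be the part of $Q$ of weight $d$. After rescaling the $X_j$, the identity reads
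$$\sum_dQ_d(u;X^\nu)=\sum_df'(u)^{W-d}Q_d(f(u);X).\tag{4.2}$$

Let $L_k$, $k\ge1$, be the derivation given by the infinitesimal action of $t+\varepsilon t^{k+1}$, namely
$$X\longmapsto t^{k+1}X'+2(k+1)t^kX+(t^{k+1})'''.$$
It lowers the weight by $k$, and $[L_j,L_k]=\pm(k-j)L_{j+k}$. We compare the three highest weights in (4.2).

*Weight $W$.* The coefficients of $p:=Q_W$ are invariant under $f$. They are therefore constant, since $f(u)^n-u^n=nsu^{n+1}+\cdots$.

*Weight $W-1$.* We get $Q_{W-1}(u)+a_1L_1p=f'Q_{W-1}(f(u))$. If $L_1p\ne0$, a multiple of some coefficient of $Q_{W-1}$ solves the second equation of Lemma 4.1. Hence $L_1p=0$. The last claim of that lemma then gives $Q_{W-1}=0$.

*Weight $W-2$.* Since $L_1p=0$, the polynomial $p$ is invariant under the Möbius map $t/(1-a_1t)$. The series $\nu$ is the composition of this map with $t+(a_2-a_1^2)t^3+\cdots$. So we get
$$Q_{W-2}(u)+\tfrac16(\mathsf Sf)\,L_2p=(f')^2Q_{W-2}(f(u)),$$
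and Lemma 4.1 gives $L_2p=0$.

By the commutation relations, $L_kp=0$ for all $k\ge1$. But if $n$ is the largest index such that $X_n$ occurs in $p$, then $L_{n+2}p=(n+3)!\,\partial p/\partial X_n\neq0$. ∎

**Theorem 4.1.** *Let $g$ be holomorphic at $0$ and let $H_m$ be given by (3.1). If $H_m\not\equiv H_{m+1}$ on $W_m$ for some $m\in\mathbb Z$, then $H_0$ is DT over $\mathcal K_s$.*

*Proof.* For any $m$, the difference $\Pi_m=H_m-H_{m+1}$ satisfies $\psi^*\Pi_m=\Pi_m$. Hence $\Pi_m/(d\Phi_m/dz)$ is a $1$-periodic function of $\Phi_m$ on an upper or lower half-plane. By Lemma 3.2 it is $O(|z|)$, so it tends to $0$ as $|\operatorname{Im}\Phi_m|\to\infty$. Its Fourier series shows that either $\Pi_m\equiv0$ or
$$\Pi_m=Y(1+\epsilon),\qquad Y=Ce^{2\pi in\Phi_m}\frac{d\Phi_m}{dz},\tag{4.3}$$
where $C\ne0$, $n\neq0$, and $Y$ and $\epsilon$ are exponentially small on $W_m$. These bounds hold on slightly larger sectors as well, so by Cauchy's estimates they pass to derivatives.

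Suppose that $Q(H_0)=0$, where $Q\ne0$ has coefficients in $\mathcal R_s$. These coefficients continue to bounded functions on all the sectors. The function $Q(H_m)$ has polynomial growth on $V_m(\pi/4)$, and $Q(H_m)-Q(H_{m+1})$ is exponentially small on $W_m$. By Lemma 2.1 and induction in both directions, $Q(H_m)=0$ for every $m$.

Now fix $m$ with $\Pi_m\not\equiv0$. Expand $Q(H_m-X)=\sum_{d\ge1}Q^{[d]}(X)$, where $Q^{[d]}$ is homogeneous of degree $d$ in $X,X',\dots$. Let $d$ be the least index with $Q^{[d]}\ne0$. The function $Y^{-d}Q^{[d]}(Y)$ is a polynomial in the ratios $Y^{(j)}/Y$ with coefficients of polynomial growth. It therefore has polynomial growth on all of $V_m(\pi/4)$. Dividing $Q(H_m-\Pi_m)=0$ by $Y^d$ and using (4.3), we see that it is exponentially small on $W_m$. By Lemma 2.1, $Q^{[d]}(Y)=0$.

Thus $Y$ is DA over the differential field generated by $H_m$ and $\mathcal K_s$, the latter continued to $V_m(\pi/4)$. Since $H_m$ is DA over $\mathcal K_s$, so is $Y$. The same then holds for $e^{2\pi in\Phi_m}$ and, by logarithmic differentiation, for $d\Phi_m/du$.

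Take an equation for $d\Phi_m/du$ in the variable $u$, with coefficients in $\mathcal R_s$. Group the powers $z^i=u^{i/s}$ in these coefficients according to the class of $i/s$ modulo $\mathbb Z$, and represent each class by its least element $e$. The equation becomes
$$\sum_eu^e\,\widetilde Q_e(d\Phi_m/du)=0,$$
where the $\widetilde Q_e$ have coefficients holomorphic at $u=0$ and are not all zero. Pass to asymptotic expansions. Different values of $e$ contribute different exponents, and only finitely many exponents lie below any bound. So $\widetilde Q_e(\lambda)=0$ for every $e$, contradicting Proposition 4.1. ∎

## 5. Transcendence of MP Densities

**Theorem 5.1.** *For every $s>0$ with $s\ne1$, the density $h_s$ is DT over $\mathcal K_s$.*

Throughout this section $g$ is the function of Proposition 3.1, so that $H_0=h_s$. We shall find $j$ such that $H_{2j}-H_{2j+1}$ continues to an unbounded function. For this we need complex orbits along which $g$ is holomorphic. This is automatic for $s>1$, so in the next three lemmas we assume $0<s<1$.

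Fix $j\in\mathbb Z$ and measure arguments of $u$ from $2\pi j$, so that $z=e^{2\pi ij/s}u^{1/s}$. For $\theta=\arg u\in(0,3\pi/2)$, put
$$R=|u|^{1/s},\qquad\alpha=(\theta-2\pi/3)/s.$$
Along an orbit $u_{i+1}=f(u_i)$ we have
$$R_{i+1}=R_i\,|1+u_i|,\qquad\alpha_{i+1}=\alpha_i+\arg(1+u_i).\tag{5.1}$$
We call $|1+u_i|$ the *factor* and $\arg(1+u_i)$ the *length* of the $i$-th step. The function $g$ is holomorphic off $(-\infty,-1]$, that is, off the *cuts*
$$\{R\ge1,\ \alpha\in\beta+2\pi\mathbb Z\},\qquad\beta\equiv\pi-\frac{2\pi}{3s}-\frac{2\pi j}{s}\pmod{2\pi}.$$

We can choose $j$ and $\beta$ so that one of the following holds:

- **(a)** $0\le\beta\le2\pi/3$;
- **(b)** $s=1/q$ with $q\in\{3,6,9,\dots\}$, and $\beta=\pi$;
- **(c)** $s=1/2$ and $\beta=5\pi/3$;
- **(d)** $s=1/q$ with $q\in\{5,8,11,\dots\}$, and $\beta=-\pi/3$.

Indeed, for irrational $s$ the available values of $\beta$ are dense. For $s=p/q$ in lowest terms they are spaced $2\pi/p$ apart, which gives (a) when $p\ge3$. For $p=2$ they are multiples of $\pi/3$ spaced $\pi$ apart, which again gives (a). For $p=1$ we have $\beta\equiv\pi-2\pi q/3$, which gives (a) if $q\equiv1\pmod3$ and one of (b)–(d) otherwise. With this choice, set
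$$\theta_*=\min\{\pi,\ 2\pi/3+s\beta\}.$$

We use some elementary geometry of $\mathbb H$. The angle $\arg(1+u)$ increases with $|u|$, and for $|u|\ge1$ it also increases with $\theta$. It equals $\theta/2$ on $|u|=1$ and $2\theta-\pi$ on $|1+u|=1$. For $|u|\ge1$,
$$\arg(1+u)\ge\theta/2,\qquad|1+u|\ge2\cos(\theta/2)=\rho(\alpha):=2\cos\Big(\frac\pi3+\frac{s\alpha}2\Big).\tag{5.2}$$

**Lemma 5.1.** *Let $\Lambda=\{|u|\le1,\ |1+u|\le1\}\setminus\{0,-1\}$. If $u\in\Lambda$, then $f(u)\in\Lambda$, $|1+f(u)|<1$ and $f^k(u)\to0$.*

*Proof.* Let $U=\{|1-x|<1\}=\{\operatorname{Re}(1/x)>1/2\}$. The points $a=-u$ and $b=1+u$ lie in $\overline U$. Since $1/(ab)=1/a+1/b$, we have $ab\in U$. The set $\log U$ is convex, so $-f(u)=ab^s\in U$. Also $|f(u)|\le|u|$, which proves the first two claims. They imply $|f^2(u)|<|u|$ on $\Lambda$, so an orbit has no nonzero limit point. ∎

Note that $\Lambda$ contains every $u\ne0,-1$ with $|u|\le1$ and $2\pi/3\le\theta\le4\pi/3$.

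**Lemma 5.2.** *If $u\in\mathbb H\cup\{-1\}$, $|u|\le1$ and $\arg u\le\theta_*$, then no point $\varphi^n(u)$ with $n\ge1$ lies on a cut.*

*Proof.* Otherwise there is an orbit $u_0,\dots,u_n$ with increasing arguments in $(0,\pi]$ such that
$$R_0\ge1,\qquad\alpha_0\le\beta-2\pi,\qquad R_n\le1,\qquad\alpha_n\le\beta.$$
Shorten it so that $R_i\ge1$ for all $i<n$. By (5.2), a step can have factor less than $1$ only if $\alpha_i>0$, and then its length exceeds $\pi/3$. We show in each case that $R_n>1$.

*Case (a).* At most one step starts from $\alpha_i>0$, and it has $\alpha_i<\pi/3$. Since $\alpha_0\le-4\pi/3$ and $\theta_0>0$, we have $s<1/2$. Therefore
$$R_n\ge\rho(-4\pi/3)\,\rho(\pi/3).$$
This product is a log-concave function of $s\in[0,1/2]$. It equals $1$ at $s=0$ and $4\cos75^\circ>1$ at $s=1/2$. So it exceeds $1$ for $0<s<1/2$.

*Case (b).* At most the last two steps start from $\alpha_i>0$. The last has $\alpha_i<2\pi/3$, and the one before it has $\alpha_i<\pi/3$. So the product of all factors less than $1$ is at least $\ell=\rho(\pi/3)\rho(2\pi/3)$, and $\ell>0.57$ when $s\le1/6$. When $s=1/3$ we have $\frac76\theta_{n-1}\le\theta_n\le\pi$, so we may take instead $\ell=4\cos70^\circ\cos(3\pi/7)>0.304$.

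Suppose that a step from some $\alpha_i\le-2\pi/3$ has length greater than $\pi/3$. Then $\pi/3<\theta_i\le2\pi/3-2\pi s/3$. The law of sines in the triangle $-1,0,u_i$ and the concavity of $\log\sin$ give
$$|u_i|>\frac{\sin(\pi/3)}{\sin(\theta_i-\pi/3)}\ge\exp\frac{2\pi s}{3\sqrt3}.$$
Hence $R_i>3.35$ and $R_n>3.35\,\ell>1$.

If there is no such step, then $\alpha_0\le-\pi$, $\alpha_1\le-2\pi/3$, $\alpha_2\le-\pi/3$ and $n\ge3$. Hence
$$R_n\ge\rho(-\pi)\,\rho(-2\pi/3)\,\rho(-\pi/3)\,\ell.$$
For $s=1/3$ the right side exceeds $3.41\cdot0.304>1$. For $s\in[0,1/6]$ it is log-concave in $s$, equals $1$ at $s=0$, and exceeds $1.2$ at $s=1/6$. So again $R_n>1$.

*Case (c).* Here $u_0=ir$ with $r\ge1$. Thus $|u_1|\ge2^{1/4}$ and $5\pi/8\le\theta_1<3\pi/4$. By (5.2), $|u_2|\ge2^{1/4}(2\cos(3\pi/8))^{1/2}>1$. Moreover,
$$\arg(1+u_1)\ge\arg\big(1+2^{1/4}e^{5\pi i/8}\big)>\arctan2>7\pi/20.$$
So $\theta_2>4\pi/5$, and a third step would give $\theta_3\ge\frac54\theta_2>\pi$. Hence $n\le2$ and $R_n>1$.

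*Case (d).* Every $\alpha_i$ is negative, so every factor exceeds $1$. ∎

**Lemma 5.3.** *Suppose that $\theta_*<\pi$. If $0<|u_0|\le1$ and $\arg u_0=\theta_*$, then the orbit $u_i=f^i(u_0)$ stays in $\mathbb H\cup\Lambda$, tends to $0$, and avoids the cuts for $i\ge1$.*

*Proof.* Case (c) has $\theta_*=\pi$. In cases (a) and (b) we have $u_0\in\Lambda$. By Lemma 5.1 all later points have modulus less than $1$, except $u_1$ when $u_0=e^{2\pi i/3}$. In that situation $\beta=0$ and $\alpha_1=\pi/3$, so $u_1$ is not on a cut.

In case (d) we have $s\le1/5$ and $\theta_*\ge3\pi/5$. It suffices to show that the orbit enters $\Lambda$, and that $\alpha_i<5\pi/3$ whenever $R_i\ge1$. Note that $\alpha_i<5\pi/3$ implies $\theta_i<\pi$.

A step from a point of $\mathbb H\setminus\Lambda$ with $\theta\ge\theta_*$ has length at least $\min\{\theta/2,\,2\theta-\pi\}\ge\pi/5$. If the point is also in the closed unit disc, then $\alpha<0$ and the step has length less than $\pi/3$. So an orbit that stays in the closed unit disc enters $\Lambda$ with $\alpha<\pi/3$, and Lemma 5.1 finishes the proof.

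Otherwise let $k$ be the first index with $R_k>1$. Concavity of the cosine gives $\rho(\alpha)\le1-\frac{\sqrt3}2s\alpha$. Hence
$$-2\pi/15\le\alpha_k<\pi/3,\qquad R_k\le\rho(-\pi/3)\le1+0.907s<1.182.$$
For $u\in\mathbb H$ with $R\ge1$ we have
$$|1+u|\le\rho(\alpha)+|u|-1\le1+s\Big(R-1-\frac{\sqrt3}2\alpha\Big).\tag{5.3}$$
It follows that $R_{k+1}\le(1+0.907s)(1+0.545s)\le e^{1.452s}<1.34$. By (5.2), $\alpha_{k+1}\ge\pi/6$.

From then on, (5.3) shows that $R_i$ decreases as long as $R_i\ge1$. If in addition $\alpha_i\ge2\pi/3$, the factor is at most $1-1.47s$, so $R_{i+1}<1$. Steps from $\mathbb H$ have length less than $\pi$, so all these points with $R_i\ge1$ have $\alpha_i<5\pi/3$. The first later point with $R_i<1$ has $2\pi/3<\theta_i<6\pi/5$, and so it lies in $\Lambda$. ∎

***Proof of Theorem 5.1.*** By Theorem 4.1 it suffices to prove that $H_{2j}\not\equiv H_{2j+1}$. Each series in (3.1) is holomorphic near any point whose relevant iterates tend to $0$ and lie in the domain of $g$.

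Suppose first that $s<1$ and $\theta_*<\pi$. By Lemmas 5.2 and 5.3, both series continue along the segment from $0$ to $e^{i\theta_*}$, and both $H_{2j}-g$ and $H_{2j+1}$ are holomorphic at its endpoint. Along this segment $z$ runs from $0$ to $-1$ on the real axis. By (3.2), $g$ is unbounded there, and so is $H_{2j}-H_{2j+1}$.

Suppose next that $s<1$ and $\theta_*=\pi$, or that $s>1$, in which case we take $j=0$. Then:

- $H_{2j}$ is holomorphic on $\{u\in\mathbb H:|u|<1\}$;
- $H_{2j}-g$ continues holomorphically to $u=-1$;
- $H_{2j+1}$ is holomorphic along $(-1,0)$.

For $s<1$ this follows from Lemmas 3.1, 5.1 and 5.2. For $s>1$ it follows from Lemma 3.1, because $D-1$ contains the closed sector $\overline D$.

If $H_{2j}\equiv H_{2j+1}$, then $H_{2j+1}-g$ stays bounded as $u\downarrow-1$. Let $z_*$ be the value of $z$ at $u=-1$, so that $|z_*|=1$, $P(z_*)=0$ and $P'(z_*)=-s$. From $H_{2j+1}=P^*(H_{2j+1}-g)$ and Lemma 3.2 we obtain
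$$|H_{2j+1}(z)|\sim g(0)\,s^{1-s}\,|z-z_*|^{-s}\quad\text{as }u\downarrow-1.\tag{5.4}$$
If $z_*\ne-1$, then $g$ is bounded near $z_*$. If $z_*=-1$, then $|g(z)|\sim g(0)|z-z_*|^{-s}$ by (3.2). Since $s^{1-s}\ne1$, the function $H_{2j+1}-g$ is unbounded in both cases. This contradiction completes the proof. ∎

**Remark 5.1.** For $s=1$ we have $z_*=-1$ and $s^{1-s}=1$, and the two singularities cancel. In this case $\log P(\psi(x))+\log P(\psi(x+1))=\log P(x)$. Differentiating gives the known invariant density $P'/P=1/x+1/(1+x)$.

## 6. Applications

### 6.1 MP copulas

Let $0<s<1$, and let $U_0$ have the invariant probability law of $T_s$, with distribution function $F_0$. Let $X_t=\xi(T_s^t(U_0))$, where $\xi$ is strictly increasing. For $n\ge1$, the copula $C_n$ of $(X_t,X_{t+n})$ is that of $(U_0,T_s^n(U_0))$.

For $x\le\psi^n(1)$, the event $\{U_0\le x,\ T_s^n(U_0)\le y\}$ has probability $F_0(\min\{x,\psi^n(y)\})$. So for $v_1\le F_0(\psi^n(1))$ we have
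$$C_n(v_1,v_2)=\min\{v_1,\mathcal F_n(v_2)\},\qquad\mathcal F_n=F_0\circ\psi^n\circ F_0^{-1}.\tag{6.1}$$
This is the first piece of the formula in Proposition 3.2 of Lopes and Pumi (2011).

**Theorem 6.1.** *For every $s\in(0,1)$ and $n\ge1$, the section $\mathcal F_n(v)=C_n(F_0(\psi^n(1)),v)$ is DT over $\mathbb C(v)$.*

*Proof.* Let $E(x)=\int_0^xg$. By Proposition 3.1,
$$F_0-F_0\circ\psi^n=E_n:=\sum_{k<n}E\circ\psi^k.$$
The function $E_n$ has positive derivative and belongs to $\mathcal R_s$. We have $v-\mathcal F_n(v)=E_n(F_0^{-1}(v))$. If $\mathcal F_n$ were DA over $\mathbb C(v)$, then so would be $N=F_0\circ E_n^{-1}$, the inverse of $v-\mathcal F_n(v)$. Substitute $v=E_n(x)$ in an equation for $N$. Since
$$N^{(k)}\circ E_n=\Big(\frac1{E_n'}\frac d{dx}\Big)^kF_0,$$
we get a nontrivial equation for $F_0$ over $\mathcal K_s$. This contradicts Theorem 5.1. ∎

**Remark 6.1.** By (6.1), the support of $C_n$ contains the curve $v_1=\mathcal F_n(v_2)$. Proposition 3.4 in the arXiv version of Lopes and Pumi (2011) describes the support as a union of line segments. Theorem 6.1 shows that this description cannot be exact for any $s$ or lag.

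### 6.2 LSV and Bolyai-Rényi maps

For these maps we add a second criterion, which needs no neutral fixed point.

**Lemma 6.1.** *Let $y$ be a holomorphic germ. Suppose that for every $N$ there are germs $y_*,\delta_0,\dots,\delta_N$ at a common point such that the $\delta_k$ are linearly independent over $\mathbb C$, and $y_*+\sum_{k\in J}\delta_k$ is an analytic continuation of $y$ for every $J\subset\{0,\dots,N\}$. Then $y$ is DT over $\mathbb C(x)$.*

*Proof.* Suppose that $Q(y)=0$, where $Q$ has order $r$ and degree $d\ge1$. Every continuation of $y$ satisfies this equation. Let $\widehat Q\neq0$ be the symmetric $d$-linear form on $r$-jets associated with the part of $Q$ of degree $d$. For $J=\{k_1,\dots,k_d\}$ with $d$ distinct elements,
$$0=\sum_{I\subset J}(-1)^{d-|I|}\,Q\Big(y_*+\sum_{k\in I}\delta_k\Big)=d!\,\widehat Q(\delta_{k_1},\dots,\delta_{k_d}).$$
Let $k_1,\dots,k_d$ range over $d$ disjoint blocks of $r+1$ indices. Each block has a nonzero Wronskian, so its $r$-jets form a basis over the field of meromorphic germs. Hence $\widehat Q=0$, a contradiction. ∎

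**Theorem 6.2.** *For every $s>0$, the invariant density of the LSV map is DT over $\mathbb C(x)$.*

*Proof.* We use the variable $z$ and the function $g$ of Remark 3.1, and we call the density $h$.

If $s\ge1$, then $D-2$ contains $D$ and the segment $[0,e^{i\pi/s}]$. The argument given for $s>1$ in the proof of Theorem 5.1 therefore applies, with $g$ bounded near $z_*$. By Theorem 4.1, $h$ is even DT over $\mathcal K_s$.

Let $s<1$. The function $\gamma=\psi^*h=h-g$ continues across $(-\infty,0)$ from above and from below, because $\psi$ maps the rays $\arg z=\pm\pi$ into $D$. Call the two continuations $\gamma^\pm$. By Lemma 3.2, $\gamma^\pm(-t)\sim g(0)e^{\mp i\pi s}t^{-s}$ as $t\downarrow0$. So $\gamma^+-\gamma^-$ is analytic on $(-\infty,0)$ and unbounded at $0$.

Put $\eta(z)=1+z/2$. Iterating $h=\gamma+\eta^*h$ gives
$$h=\sum_{k=0}^N(\eta^k)^*\gamma+(\eta^{N+1})^*h.$$
The affine map $\eta^k$ vanishes at $z_k=2-2^{k+1}$. Continue $h$ along the real axis from $1$ to a point of $(z_{N+1},z_N)$, passing each of $z_0,\dots,z_N$ by a small detour above or below. The choice at $z_k$ affects only the $k$-th term, and it changes that term by $\delta_k=(\eta^k)^*(\gamma^+-\gamma^-)$. Each $\delta_k$ is analytic on $(-\infty,z_k)$ and unbounded at $z_k$, so the $\delta_k$ are linearly independent. Lemma 6.1 applies. ∎

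**Theorem 6.3.** *The invariant density of the Bolyai-Rényi map is DT over $\mathbb C(x)$.*

*Proof.* In the variable $y=1+x\in[1,2]$, the inverse branches are $\sqrt{y+i}$, $i=0,1,2$. The operator
$$E\longmapsto\sum_{i=0}^2\big(E(\sqrt{y+i})-E(\sqrt{1+i})\big)$$
is continuous and preserves the compact convex set of Pick functions on $\mathbb C\setminus(-\infty,0]$ with $E(1)=0$ and $E(2)=1$. It therefore has a fixed point, which by uniqueness is the invariant distribution function $F$. The function $G(y)=F(\sqrt y)$ is holomorphic for $|\arg y|<2\pi$, and
$$F(y)=G(y)+G(y+1)+G(y+2)+C\tag{6.2}$$
for a constant $C$.

Put $\widetilde F(\zeta)=F(e^\zeta)$ for $|\operatorname{Im}\zeta|<\pi$, and $A(\zeta)=G(e^\zeta+1)+G(e^\zeta+2)+C$. The function $A$ is holomorphic near $\Omega=\{\operatorname{Re}\zeta\le0\}\setminus i\pi(2\mathbb Z+1)$. By (6.2),
$$\widetilde F(\zeta)=\sum_{k=0}^NA(2^{-k}\zeta)+\widetilde F(2^{-N-1}\zeta).\tag{6.3}$$
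Since $N$ is arbitrary, $F$ and $G$ continue to the part $|y|<1$ of the Riemann surface of the logarithm.

Let $A^+$ be the continuation of $A$ once counterclockwise around $i\pi$, and let $w=\sqrt{1+e^\zeta}$ be the principal root. For $\zeta\in\Omega$ near $i\pi$,
$$\Delta:=A^+-A=F(e^{i\pi}w)-F(w)=G(e^{i\pi}w)+G(1-w)+G(2-w)+C-F(w).$$
On $\Omega$ we have $|\arg w|<\pi/4$ and $0<|w|\le\sqrt2$. Also $1-w=-e^\zeta/(1+w)$ has modulus less than $1$, and it has the logarithm $\zeta-i\pi-\log(1+w)$. So $\Delta$, and with it $A^+$, is holomorphic near all of $\Omega$.

Given $J\subset\{0,\dots,N\}$, continue (6.3) from $0$ through the left half-plane and back, making one small counterclockwise loop around $2^k\pi i$ for each $k\in J$. The number $2^{k-l}\pi i$ is an odd multiple of $\pi i$ only when $l=k$. Hence each loop changes only the $k$-th term, and the continuation is
$$\widetilde F+\sum_{k\in J}\Delta(2^{-k}\zeta).$$

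A relation $\sum_kc_k\Delta(2^{-k}\zeta)=0$ forces $\sum_kc_k2^{-kn}=0$ whenever $\Delta^{(n)}(0)\ne0$. So the functions $\Delta(2^{-k}\zeta)$ are linearly independent unless $\Delta$ is a polynomial.

Suppose that it is one. Then the identity $F(-w)=F(w)+\Delta(\log(w^2-1))$ extends to the lower half-plane, and its right side is holomorphic at $w=2$. So $F$ continues from $\mathbb H$ across $-2$. The functions $G(y)$ and $G(y+1)$ do so as well, and (6.2) shows that $G$ extends holomorphically to $0$. Thus $F(w)=G(w^2)$ extends to an even function near $0$ with real Taylor coefficients. It takes conjugate values at $w$ and $-\overline w$. As $\operatorname{Im}F\ge0$ on $\mathbb H$, this makes $F$ constant, which is absurd.

By Lemma 6.1, $\widetilde F$ is DT over $\mathbb C(\zeta)$. Hence $F$ and $F'$ are DT over $\mathbb C(y)$. ∎

## 7. Conclusions

The invariant density of $T_s$ satisfies an algebraic differential equation over $\mathcal K_s$ if and only if $s=1$. For other values of $s$, it cannot be reached from functions meromorphic at the origin by finitely many algebraic operations, integrations or solutions of algebraic differential equations. Over the rational functions, differential transcendence also holds for a section of every MP copula of positive lag, for all LSV densities and for the Bolyai-Rényi density.

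These results do not exclude infinite series such as (3.1), nor formulas involving differentially transcendental functions that are singular at the origin, such as $\Gamma(1/x)$. We leave open the classification of all full-branch maps with algebraic branches whose invariant density is differentially algebraic.
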